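# Probability-Flow ODEs without Scores: Sharp Conditions for Nonlinear Diffusions in Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability-flow ODE (PF-ODE) of a diffusion is usually built from the score of its marginals. In function spaces the score can fail to exist, even for a bounded linear drift. We show that a PF-ODE exists nonetheless for every Lipschitz drift and every trace-class noise with half a derivative in time. The noise may be degenerate, and the drift need only be measurable in time. The velocity obeys an optimal dimension-free bound, which comes from an explicit regression target. Both hypotheses are exact among moduli of continuity: if either is weakened, there is an SDE whose marginals are not those of any process with absolutely continuous paths. The method also yields PF-ODEs for stochastic reaction–diffusion and two-dimensional Navier–Stokes equations.

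## 1 Introduction

A diffusion model corrupts data with a stochastic differential equation (SDE) and generates samples by retracing its marginals. The probability-flow ODE (Maoutsa et al., 2020; Song et al., 2021) retraces them along differentiable paths, and it is the starting point of many fast samplers.

Na et al. (2025) ask whether a general SDE with additive noise on a Hilbert space has such an ODE. They show that the marginals solve a continuity equation whose velocity contains their logarithmic gradient, or score. This presupposes that the score exists. In infinite dimensions, differentiability of the marginals is a real restriction (Föllmer and Wakolbinger, 1986; Millet et al., 1989; Bogachev, 2010), and without it the question remains open.

The closest other work also goes through the score. Cattiaux et al. (2023) obtain it from a finite-entropy condition, which requires the drift perturbation to lie in the range of the noise. Cont (2026) studies, in finite dimensions, when the score-based velocity generates a flow. Mirafzali et al. (2026) compute logarithmic derivatives for stochastic PDEs along directions determined by the Malliavin covariance. A separate line constructs ODEs in Hilbert space from a prescribed interpolation that is already differentiable in time (Kerrigan et al., 2024; Zhang and Scott, 2025).

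In this work we answer the question without a score, and we determine which moduli of continuity of the coefficients guarantee a positive answer.

**Contributions.**

- We construct a PF-ODE for every drift that is Lipschitz in space and every noise operator with half a derivative in time (Theorem 3.1). The key is a second-order integration-by-parts formula that holds even when the first-order one fails. It involves no inverse covariance and no second derivative of the drift.
- We prove the converse (Theorem 3.2). All SDEs with drift modulus $\omega_B$ and noise modulus $\omega_G$ have a PF-ODE if and only if $\omega_B$ is Lipschitz and $\int_0^1\omega_G(r)^2r^{-2}\,dr<\infty$.
- We apply the construction to equations that have no score, and to nonlinear stochastic PDEs (Section 4).

## 2 Preliminaries

### 2.1 The score-based probability-flow ODE

Let $\mathcal H$ and $\mathcal U$ be real separable Hilbert spaces, and let $W=\sum_iW^ie_i$ be a cylindrical Wiener process on $\mathcal U$. Consider
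$$dX_t=B(t,X_t)\,dt+G(t)\,dW_t,\qquad X_0\sim\mathbf P_0,\qquad t\in[0,T].\tag{1}$$
Here $B$ is Borel, and $G$ is a bounded Borel map into the Hilbert–Schmidt operators from $\mathcal U$ to $\mathcal H$. The initial point is independent of $W$ and has a finite second moment. A $Q$-Wiener process is covered by replacing $G$ with $GQ^{1/2}$.

Write $\mu_t=\mathrm{Law}(X_t)$ and $\Delta_tf=\sum_iD^2f[G(t)e_i,G(t)e_i]$. Itô's formula gives the Fokker–Planck–Kolmogorov equation
$$\int f\,d\mu_t-\int f\,d\mu_0=\int_0^t\!\!\int\Big(\langle Df,B(s,\cdot)\rangle+\tfrac12\Delta_sf\Big)\,d\mu_s\,ds.\tag{2}$$

A function $\rho\in L^1(\mu)$ is a *logarithmic derivative* of $\mu$ along $g$ if $\int\partial_gf\,d\mu=-\int f\rho\,d\mu$ for all test functions $f$. The score-based PF-ODE uses such derivatives $\rho_i$ along the vectors $G(t)e_i$. Its velocity is $B-\frac12\sum_i\rho_i\,G(t)e_i$.

### 2.2 Continuity equations in Hilbert space

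**Test functions.** Fix an orthonormal basis of $\mathcal H$. A test function is a smooth function of finitely many coordinates that is bounded together with each of its derivatives.

**Solutions.** We say that $(\mu_t)$ *has a PF-ODE with velocity* $v$ if $v$ is Borel and there is a process $Y$ with absolutely continuous paths such that
$$Y_t=Y_0+\int_0^tv(s,Y_s)\,ds,\qquad\mathrm{Law}(Y_t)=\mu_t\qquad\text{for all }t\in[0,T].$$
We do not require $Y$ to be determined by $Y_0$. This is impossible already for Brownian motion started at zero, where $v=x/(2t)$ and $Y_t=\sqrt t\,Y_1$.

**Two known facts.** Let $(\mu_t)$ be a narrowly continuous curve of probability measures on $\mathcal H$ with finite second moments.

**(F1)** Suppose that $v$ is Borel, that $\int_0^T\|v(t,\cdot)\|_{L^2(\mu_t)}\,dt<\infty$, and that
$$\int f\,d\mu_t-\int f\,d\mu_0=\int_0^t\!\!\int\langle Df,v(s,\cdot)\rangle\,d\mu_s\,ds$$
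for all test functions and all $t$. Then $(\mu_t)$ has a PF-ODE with velocity $v$. In particular, $W_2(\mu_s,\mu_t)\le\int_s^t\|v(r,\cdot)\|_{L^2(\mu_r)}\,dr$.

This is the superposition principle (Ambrosio and Trevisan, 2014, Theorem 7.1), applied to the coordinates. The resulting equation holds in $\mathcal H$ because $\mathbb E\int_0^T\|v(t,Y_t)\|\,dt<\infty$.

**(F2)** If $W_2(\mu_s,\mu_t)\le\int_s^tk(r)\,dr$ for some $k\in L^1$ and all $s<t$, then there is a field $v$ as in (F1) with $\|v(t,\cdot)\|_{L^2(\mu_t)}\le k(t)$ for almost every $t$ (Ambrosio et al., 2008, Theorem 8.3.1).

## 3 Probability-Flow ODEs without Scores

To turn (2) into a continuity equation, we need only write $\int\Delta_tf\,d\mu_t$ as a pairing with $Df$. The field in that pairing may point outside the range of the noise. This leads to the following question.

> *Can the second-order term be integrated by parts once, even when no first-order integration by parts is available?*

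It can. For $0<\tau\le t$, define
$$\mathcal N_\tau(t)^2=\frac{\|G(t)\|_{\rm HS}^2}{\tau}+\int_0^\tau\frac{\|G(t)-G(t-r)\|_{\rm HS}^2}{r^2}\,dr.\tag{3}$$
When $B$ is differentiable in space, let $J_{s,t}$ solve $\partial_tJ_{s,t}=DB(t,X_t)J_{s,t}$ with $J_{s,s}=I$. For $j\ge0$, put
$$r_j=2^{-j}\tau,\qquad\xi_j=\frac{W_t-W_{t-r_j}}{r_j},\qquad M_j=\frac1{r_j}\int_{t-r_j}^tJ_{s,t}G(s)\,ds.$$
With $M_{-1}=0$, define
$$\zeta_t=\sum_{j\ge0}(M_{j+1}-M_{j-1})\,\xi_j.\tag{4}$$
Although $\xi_j$ is cylindrical, each $G(s)\xi_j$ is an $\mathcal H$-valued Gaussian vector, so every term is well defined.

The proof of the following theorem is given in Appendix A.

**Theorem 3.1.** *Suppose that $B(t,\cdot)$ is $L$-Lipschitz for every $t$ and that $\sup_t\|B(t,0)\|<\infty$. Take $\tau=\min(t,1/L)$ and write $\mathcal N(t)=\mathcal N_\tau(t)$. If $\int_0^T\mathcal N(t)\,dt<\infty$, then the marginals of (1) have a PF-ODE*
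$$dY_t=\big[B(t,Y_t)+u(t,Y_t)\big]\,dt,\qquad Y_0\sim\mathbf P_0,$$
*where, for an absolute constant $C$ and almost every $t$,*
$$\|u(t,\cdot)\|_{L^2(\mu_t)}\le C\,\mathcal N(t).\tag{5}$$
*If $B(t,\cdot)$ is also $C^1$, then for almost every $t$ the series (4) converges in $L^2$, satisfies $\|\zeta_t\|_{L^2}\le C\mathcal N(t)$, and one can take*
$$u(t,x)=\tfrac12\,\mathbb E[\zeta_t\mid X_t=x].\tag{6}$$

The hypothesis on $\mathcal N$ holds whenever $G$ is bounded and belongs to the Sobolev space $H^{1/2}$ in time. For constant $G$, the bound reads
$$\|u(t,\cdot)\|_{L^2(\mu_t)}\le C\,\|G\|_{\rm HS}\max(1/t,\,L)^{1/2}.$$
Both terms are optimal. For $B=0$ and $X_0=0$, the field $u=x/(2t)$ has norm $\|G\|_{\rm HS}/(2\sqrt t)$. For $B=-Lx$ at stationarity, the field $u=Lx$ has norm $\|G\|_{\rm HS}\sqrt{L/2}$. These fields are gradients, so no other choice of $u$ has smaller norm.

By (6), $u$ can be learned by least-squares regression on $\zeta_t/2$, and the variance of this target does not grow with the resolution. For $B=0$ and constant $G$, only the first term of (4) survives. We then recover the denoising target $(X_t-X_0)/(2t)$.

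If $B$ and $G$ are also Lipschitz in time, the existence of a velocity follows more simply from Brownian scaling. One compares the equations on $[0,1]$ with coefficients $tB(ts,\cdot)$ and $\sqrt t\,G(ts)$ for nearby values of $t$. That argument uses the time derivatives of the coefficients and does not give (5).

We next show that neither hypothesis can be relaxed. A *modulus* is a continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes exactly at zero. The proof is given in Appendix B.

**Theorem 3.2.** *Let $\dim\mathcal H=\infty$ and $T=1$. For moduli $\omega_B$ and $\omega_G$, consider all equations (1) with $\sup_t\|B(t,0)\|<\infty$ and*
$$\|B(t,x)-B(t,y)\|\le\omega_B(\|x-y\|),\qquad\|G(t)-G(s)\|_{\rm HS}\le\omega_G(|t-s|).$$
*The marginals of every solution of every such equation have a PF-ODE if and only if*
$$\sup_{r>0}\frac{\omega_B(r)}r<\infty\qquad\text{and}\qquad\int_0^1\frac{\omega_G(r)^2}{r^2}\,dr<\infty.\tag{7}$$
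*If (7) fails, the class contains equations of both kinds below, each with $X_0=0$ and a unique strong solution.*

1. *The noise is one scalar Brownian motion, and on no interval of positive length are the marginals those of a continuous process of finite variation.*
2. *The covariance $G(t)G(t)^*$ is injective for every $t$, and no PF-ODE satisfies $\int_0^1\|v(t,\cdot)\|_{L^2(\mu_t)}\,dt<\infty$.*

At any finite resolution, an arbitrarily small smoothing turns Theorem 3.1 into a deterministic sampler with the same velocity bound.

**Corollary 3.3.** *Let $v=B+u$ be as in Theorem 3.1. Let $\Pi$ be a finite-rank orthogonal projection, let $\gamma$ be an independent standard Gaussian in $\Pi\mathcal H$, and let $\varepsilon>0$. Put*
$$\nu_t=\mathrm{Law}(\Pi X_t+\varepsilon\gamma),\qquad\bar v(t,y)=\mathbb E\big[\Pi v(t,X_t)\mid\Pi X_t+\varepsilon\gamma=y\big].$$
*For $\nu_T$-almost every terminal point, the equation $\dot y=\bar v(t,y)$ has a unique solution on $[0,T]$. Its flow is injective and carries $\nu_T$ to $\nu_t$. Moreover, $\|\bar v(t,\cdot)\|_{L^2(\nu_t)}\le\|v(t,\cdot)\|_{L^2(\mu_t)}$ for all $\Pi$ and $\varepsilon$.*

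## 4 Examples

The proofs for this section are given in Appendix C.

### 4.1 A linear equation with no score

**Setting.** Let $\mathcal H=\ell^2$ and $(Bx)_k=-\lambda_kx_k$, with distinct $\lambda_k\in[1,2]$. Let $g\in\ell^2$ have no zero coordinate, and let $X_0=0$.

**Proposition 4.1.** *There is an injective trace-class covariance $Q$ with $g\in Q^{1/2}\mathcal H$ such that, for $G=Q^{1/2}$ and every $t\in(0,T]$, the measure $\mu_t$ has no logarithmic derivative along $g$.*

**Discussions.** The drift is bounded as an operator, autonomous and dissipative, and the noise is nondegenerate. Even so, the logarithmic gradient used by Na et al. (2025) exists at no positive time. Theorem 3.1 applies with $L=2$.

### 4.2 Nonlinear stochastic PDEs

**Setting.** We consider two drifts, with $\mathcal H=L^2$.

- *Reaction–diffusion* on $\mathbb T^d$, $d\le3$: $B(x)=\mathsf D\Delta x+R(x)$. Here $\mathsf D$ is a positive diagonal matrix, and $R:\mathbf R^k\to\mathbf R^k$ is a polynomial of degree at most three with $a\cdot DR(z)a\le C|a|^2$ for all $a,z$. This includes the Allen–Cahn and FitzHugh–Nagumo equations.
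- *Navier–Stokes* on $\mathbb T^2$, for mean-zero vorticity: $B(x)=\nu\Delta x-\mathcal Kx\cdot\nabla x$, where $\mathcal K$ is the Biot–Savart operator.

Assume that $X_0$ is bounded in $H^1$ and that $G$ is bounded as a Hilbert–Schmidt operator into $H^2$. Assume also that $\int_0^T\mathcal N_t(t)\,dt<\infty$, with the Hilbert–Schmidt norms in (3) taken into $H^2$.

**Theorem 4.2.** *In both cases the marginals have a PF-ODE in $L^2$, with $\int_0^T\|v(t,\cdot)\|_{L^2(\mu_t)}\,dt<\infty$.*

**Discussions.** No ellipticity or bracket condition is imposed. The proof shows that the regression targets (4) of the spectral Galerkin systems are bounded in $L^2$ uniformly in the number of modes.

The score can fail to exist here as well. This happens already for the heat equation started at zero with noise $g\,dW^1$, whenever $g$ is not a trigonometric polynomial (Appendix C.1).

## 5 Conclusion and Future Work

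We have shown that the existence of a PF-ODE is governed by the regularity of the coefficients and does not require a score. Condition (7) is the exact boundary among moduli of continuity.

Two questions remain. First, we do not prove uniqueness for the infinite-dimensional ODE, and we obtain deterministic flows only in the form of Corollary 3.3. Second, the counterexample with injective covariance excludes only velocities whose $L^2(\mu_t)$ norm is integrable in time. We do not know whether nondegenerate noise always admits a less integrable velocity when the drift is Hölder continuous.

## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- L. Ambrosio, D. Trevisan. Well-posedness of Lagrangian flows and continuity equations in metric measure spaces. *Anal. PDE* 7, 2014.
- V. I. Bogachev. *Differentiable Measures and the Malliavin Calculus*. AMS, 2010.
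- P. Cattiaux, G. Conforti, I. Gentil, C. Léonard. Time reversal of diffusion processes under a finite entropy condition. *Ann. Inst. H. Poincaré Probab. Statist.* 59, 2023.
- R. Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026.
- A. Debussche, M. Romito. Existence of densities for the 3D Navier–Stokes equations driven by Gaussian noise. *Probab. Theory Related Fields* 158, 2014.
- K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* 125, 1994.
- H. Föllmer, A. Wakolbinger. Time reversal of infinite-dimensional diffusions. *Stochastic Process. Appl.* 22, 1986.
- N. Fournier, J. Printems. Absolute continuity for some one-dimensional processes. *Bernoulli* 16, 2010.
- G. Kerrigan, G. Migliorini, P. Smyth. Functional flow matching. *AISTATS*, 2024.
- S. Kuksin, A. Shirikyan. *Mathematics of Two-Dimensional Turbulence*. Cambridge University Press, 2012.
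- W. Liu, M. Röckner. *Stochastic Partial Differential Equations: An Introduction*. Springer, 2015.
- D. Maoutsa, S. Reich, M. Opper. Interacting particle solutions of Fokker–Planck equations through gradient–log–density estimation. *Entropy* 22, 2020.
- A. Millet, D. Nualart, M. Sanz. Time reversal for infinite-dimensional diffusions. *Probab. Theory Related Fields* 82, 1989.
- E. Mirafzali, F. Proske, R. Marinescu. Logarithmic derivatives of variational and singular stochastic partial differential equations. arXiv:2608.21805, 2026.
- K. Na, J. Lee, S.-Y. Yun, S. Lim. Probability-flow ODE in infinite-dimensional function spaces. arXiv:2503.10219, 2025.
- Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- J. Zhang, C. Scott. Flow straight and fast in Hilbert space: functional rectified flow. arXiv:2509.10384, 2025.

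# Appendix

## Table of notations

| Symbol | Description |
|---|---|
| $Df$, $\partial_gf$ | Fréchet derivative, and derivative along $g$ |
| $\Delta_t$ | Second-order operator with covariance $G(t)G(t)^*$ |
| $J_{s,t}$ | Linearized flow of (1) |
| $r_j$, $\xi_j$, $M_j$ | Dyadic window length, averaged noise, averaged response |
| $\mathcal N_\tau(t)$ | Size and time regularity of the noise, see (3) |
| $W_2$ | Quadratic Wasserstein distance on $\mathcal H$ |

## A Proof of Theorem 3.1

We deduce the theorem from the following lemma, whose proof is deferred to Appendix A.2. The auxiliary space $\mathcal V$ is needed only for Section 4.2.

**Lemma A.1.** *Fix $0<\tau\le t$. Let $\mathcal V\subset\mathcal H$ be a Hilbert space with $\|\cdot\|\le\|\cdot\|_{\mathcal V}$. Suppose that $\mathcal N=\mathcal N_\tau(t)$ is finite when the Hilbert–Schmidt norms are taken into $\mathcal V$.*

*Suppose that $B$ is $C^1$ in space, that $B$ and $DB$ are bounded on bounded sets, and that (1) has a solution on $[0,t]$ when $\int G\,dW$ is replaced by any continuous path. Finally, suppose that for a random variable $\Lambda\in L^4$,*
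$$\|J_{s,t}g-g\|\le\Lambda\,(t-s)\,\|g\|_{\mathcal V},\qquad s\in[t-\tau,t],\quad g\in\mathcal V.\tag{8}$$
*Then (4) converges in $L^2$, and for an absolute constant $C$,*
$$\|\zeta_t\|_{L^2}\le C\big(1+\tau\|\Lambda\|_{L^4}\big)\,\mathcal N.\tag{9}$$
*Moreover, for every test function $f$,*
$$\mathbb E\,\Delta_tf(X_t)=\mathbb E\langle Df(X_t),\zeta_t\rangle.\tag{10}$$

### A.1 Deduction of Theorem 3.1 and Corollary 3.3

*Proof of Theorem 3.1.* Suppose first that $B$ is $C^1$ in space. Since $L\tau\le1$, we have $\|J_{s,t}-I\|\le e^{L(t-s)}-1\le2L(t-s)$ for $s\in[t-\tau,t]$. Lemma A.1 therefore applies with $\mathcal V=\mathcal H$ and $\Lambda=2L$ whenever $\mathcal N(t)<\infty$.

Define $u$ by (6), taking the conditional expectation given $(t,X_t)$ under $dt\otimes\mathbb P$ so that $u$ is jointly Borel. Then (5) holds, and for almost every $t$,
$$\tfrac12\int\Delta_tf\,d\mu_t=\int\langle Df,u(t,\cdot)\rangle\,d\mu_t.\tag{11}$$

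For general $B$, let $\Pi_n$ project onto the first $n$ coordinates. Let $\kappa_n$ be a smooth probability density on $\Pi_n\mathcal H$ supported in the ball of radius $1/n$, and put
$$B_n(t,x)=\int B(t,\Pi_nx+y)\,\kappa_n(y)\,dy.$$
This drift is smooth and $L$-Lipschitz in $x$, and
$$\|B_n(t,x)-B(t,x)\|\le L\big(\|x-\Pi_nx\|+1/n\big).$$
By Gronwall's inequality and dominated convergence, the corresponding solutions satisfy $X_t^n\to X_t$ almost surely. We apply (9) and (10) to $X^n$, use the Cauchy–Schwarz inequality, and let $n\to\infty$. This gives
$$\Big|\tfrac12\int\Delta_tf\,d\mu_t\Big|\le C\,\mathcal N(t)\,\|Df\|_{L^2(\mu_t)}.$$
The Riesz representation theorem now provides a field $u(t,\cdot)$ in the $L^2(\mu_t)$-closure of the gradients that satisfies (5) and (11).

To choose $u$ jointly Borel, take a countable family of test functions that is $C^2$-dense in each $C_c^\infty(\mathbf R^m)$, and orthonormalize their gradients in $L^2(\mu_t)$. The Gram–Schmidt coefficients are Borel in $t$. By (11), so are the coefficients of $u(t,\cdot)$ in the resulting system. The partial sums converge in measure for $\mu_t(dx)\,dt$, and their limit is the required version.

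In both cases, (2) and (11) give the continuity equation with velocity $B+u$. Since $\sup_t\mathbb E\|X_t\|^2<\infty$ and $\mathcal N\in L^1$, (F1) applies. ∎

*Proof of Corollary 3.3.* Let $\phi$ be the density of $\varepsilon\gamma$. Then
$$\bar v(t,y)=\frac{\int\Pi v(t,x)\,\phi(y-\Pi x)\,\mu_t(dx)}{\int\phi(y-\Pi x)\,\mu_t(dx)}.$$
The denominator is positive and jointly continuous, and its gradient is bounded. The $C^1$ norm of the numerator is at most a constant times $\|v(t,\cdot)\|_{L^1(\mu_t)}$. Hence $\bar v$ is bounded and Lipschitz on each ball, with constants integrable in time. Solutions are therefore unique in both time directions.

Projecting and convolving the continuity equation shows that $(\nu_t)$ solves it with velocity $\bar v$. Jensen's inequality gives the norm bound. By (F1) there is a solution process with marginals $\nu_t$, and by uniqueness it is the flow of its terminal point. ∎

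### A.2 Proof of Lemma A.1

We use Gaussian integration by parts along shifts of the noise, as in Bismut-type formulas (Elworthy and Li, 1994). Shrinking windows before the terminal time were used to prove existence of densities by Fournier and Printems (2010) and Debussche and Romito (2014). The additional ingredient here is a symmetry between two windows, which makes the series telescope.

**Step 1: the deterministic part of $M_j$.** Write $M_j=A_j+R_j$, where
$$A_j=\frac1{r_j}\int_{t-r_j}^tG(s)\,ds,\qquad A_{-1}=R_{-1}=0.$$
Put $\delta_j^2=r_j^{-2}\int_0^{r_j}\|G(t-r)-G(t)\|_{\rm HS}^2\,dr$. The Cauchy–Schwarz inequality and the bound $\sum_{j:\,r_j\ge r}r_j^{-2}\le\frac43r^{-2}$ give
$$\|A_j-G(t)\|_{\rm HS}\le\delta_j\sqrt{r_j},\qquad\sum_j\delta_j^2\le\tfrac43\,\mathcal N^2.\tag{12}$$

Different coordinates of the $\xi_j$ are independent, and
$$c_{jk}:=\mathbb E[\xi_j^i\xi_k^i]=\frac1{\max(r_j,r_k)}=\frac{2^{-|j-k|/2}}{\sqrt{r_jr_k}}.$$
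Since $\sum_{n\in\mathbf Z}2^{-|n|/2}<6$, any deterministic Hilbert–Schmidt operators $E_j$ satisfy
$$\mathbb E\Big\|\sum_jE_j\xi_j\Big\|^2=\sum_{j,k}c_{jk}\langle E_j,E_k\rangle_{\rm HS}\le6\sum_j\frac{\|E_j\|_{\rm HS}^2}{r_j}.$$
Take $E_j=A_{j+1}-A_{j-1}$. By (12),
$$\frac{\|E_0\|_{\rm HS}}{\sqrt{r_0}}\le\mathcal N+\delta_1,\qquad\frac{\|E_j\|_{\rm HS}}{\sqrt{r_j}}\le\delta_{j+1}+\sqrt2\,\delta_{j-1}\quad(j\ge1).$$
Thus $\sum_j(A_{j+1}-A_{j-1})\xi_j$ converges in $L^2$ and has norm at most $C\mathcal N$.

**Step 2: the random part of $M_j$.** The operator $R_k$ is correlated with $\xi_j$, so we estimate pathwise. By (8),
$$\|R_k\xi_j\|\le\Lambda\int_{t-r_k}^t\|G(s)\xi_j\|_{\mathcal V}\,ds.$$
The $L^4$ norm of the Gaussian vector $G(s)\xi_j$ is at most $3^{1/4}\|G(s)\|_{\rm HS}\,r_j^{-1/2}$. Also,
$$\frac1{r_k}\int_{t-r_k}^t\|G(s)\|_{\rm HS}\,ds\le\|G(t)\|_{\rm HS}+\delta_k\sqrt{r_k}\le3\sqrt\tau\,\mathcal N.$$
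For $|k-j|=1$, Hölder's inequality therefore gives
$$\|R_k\xi_j\|_{L^2}\le C\,\|\Lambda\|_{L^4}\,\tau\,\mathcal N\,2^{-j/2}.$$
Summing over $j$ proves the convergence of (4) and the bound (9).

Write $g_i=G(t)e_i$. The same estimates, together with $\delta_j\to0$, show that
$$\|M_je_i-g_i\|_{L^2}\le\delta_j\sqrt{r_j}+O(r_j)=o(\sqrt{r_j}).\tag{13}$$

**Step 3: symmetry.** Fix $i$. For $j,k\ge0$, define
$$S(j,k)=\mathbb E\big[\langle Df(X_t),M_je_i\rangle\,\xi_k^i\big].$$

**Claim.** $S(j,k)=S(k,j)$.

Let $\partial_j$ denote the derivative at $z=0$ under the shift
$$W_s^i\mapsto W_s^i+z\,r_j^{-1}(s-t+r_j)_+,\qquad s\le t.$$
The solution is $C^1$ in $z$. Variation of constants gives $\partial_jX_t=M_je_i$, and directly $\partial_j\xi_k^i=c_{jk}$.

Condition on $X_0$ and on the part of $W$ that is independent of $\xi_j^i$. One-dimensional Gaussian integration by parts then gives
$$\mathbb E[\partial_j\Phi]=\mathbb E[\Phi\,\xi_j^i]\tag{14}$$
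for every functional $\Phi\in L^2$ that is $C^1$ along this shift and has $\partial_j\Phi\in L^1$. Taking $\Phi=f(X_t)\,\xi_k^i$ yields
$$S(j,k)=\mathbb E\big[f(X_t)\,(\xi_j^i\xi_k^i-c_{jk})\big].$$
The right side is symmetric in $j$ and $k$, which proves the claim.

**Step 4: telescoping.** By the claim,
$$\mathbb E\Big\langle Df(X_t),\sum_{j=0}^n(M_{j+1}-M_{j-1})e_i\,\xi_j^i\Big\rangle=S(1,0)+\sum_{j=1}^n\big[S(j+1,j)-S(j,j-1)\big]=S(n+1,n).$$
Since $\|\xi_n^i\|_{L^2}=r_n^{-1/2}$, estimate (13) lets us replace $M_{n+1}e_i$ by $g_i$ in $S(n+1,n)$, up to an error $o(1)$. Applying (14) to $\Phi=\partial_{g_i}f(X_t)$, and then (13) again, we obtain
$$S(n+1,n)=\mathbb E\,D^2f(X_t)[g_i,M_ne_i]+o(1)\longrightarrow\mathbb E\,D^2f(X_t)[g_i,g_i].$$

Sum this identity over $i\le m$, and let $P_m$ project onto $e_1,\dots,e_m$. Steps 1 and 2, with $G(I-P_m)$ in place of $G$ and the same $J$, bound the contribution of the directions $i>m$ to $\zeta_t$. The quantity (3) for $G(I-P_m)$ tends to zero by dominated convergence. Letting $m\to\infty$ proves (10). ∎

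## B Proof of Theorem 3.2

If (7) holds, then $B$ is Lipschitz and $\mathcal N(t)\le C(1+t^{-1/2})$, so Theorem 3.1 applies. It remains to construct the counterexamples. Below, $I$ ranges over the closed dyadic subintervals of $[0,1]$, which also index the coordinates of $\ell^2$.

### B.1 A drift modulus that is not Lipschitz

Let $\omega=\omega_B$ and suppose that $\omega(r)/r$ is unbounded. By concavity, $\omega(r)/r\to\infty$ as $r\to0$.

The drift will record the noise on curves that contain no rectifiable arc. A continuous process of finite variation cannot alter such a record.

**A rough function.** Put
$$F(y)=\sum_{n\ge1}a_n\sin(y/\varepsilon_n),\qquad a_n=2^{-n-1}\omega(\varepsilon_n).$$
Choose $\varepsilon_n\downarrow0$ inductively so that
$$a_n\le\frac{a_{n-1}}8,\qquad\frac{a_n}{\varepsilon_n}\ge n+4\sum_{k<n}\frac{a_k}{\varepsilon_k}.$$
Over a distance $r$, the $n$th term changes by at most $a_n\min(2,r/\varepsilon_n)\le2^{-n}\omega(r)$. So $F$ is bounded and has modulus $\omega$.

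Between consecutive extrema of the $n$th term, $F$ changes by at least
$$2a_n-\pi\varepsilon_n\sum_{k<n}\frac{a_k}{\varepsilon_k}-2\sum_{k>n}a_k\ge\frac{a_n}2.$$
Since $a_n/\varepsilon_n\to\infty$, the function $F$ has infinite variation on every interval.

**The equation.** Let $\mathcal H=\mathbf R\oplus\ell^2\oplus\ell^2$, with coordinates $(w,y,z)$. Let $\chi_I$ and $\tilde\chi_I$ be smooth probability densities supported in the left and right halves of $I$. Starting from zero, consider
$$dw=dW^1,\qquad dy_I=c_I\,\chi_I(t)\arctan(w)\,dt,\qquad dz_I=c_I\,\tilde\chi_I(t)\,F(y_I)\,dt.$$
The function $\arctan$ has modulus $\min(r,\pi)\le\pi\omega(r)/\omega(\pi)$. Hence, for sufficiently small $c_I>0$, the drift is bounded by one and has modulus $\omega$.

The system is triangular, so it has a unique strong solution. For $t\ge\max I$, this solution satisfies
$$y_I(t)=c_I\int\chi_I(s)\arctan(W_s^1)\,ds,\qquad z_I(t)=c_I\,F(y_I(t)).\tag{15}$$

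**No process of finite variation.** Suppose that $(\bar w,\bar y,\bar z)$ is continuous, has finite variation, and has the same marginals on $[a,b]$.

Fix $I\subset[a,b]$. The second identity in (15) holds for this process almost surely at each fixed $t\in[\max I,b]$. By continuity, it holds at all these times simultaneously.

If $\bar y_I$ were not constant on $[\max I,b]$, it would cross an interval. Evaluating $\bar z_I=c_IF(\bar y_I)$ at the successive hitting times of a partition of that interval would show that $\bar z_I$ has infinite variation. Hence $\bar y_I$ is almost surely constant on $[\max I,b]$.

For a dyadic $s\in(a,b]$ and large $n$, put $I_n=[s-2^{-n},s]$, and define
$$\ell_s(y)=\limsup_{n\to\infty}\,y_{I_n}/c_{I_n}.$$
By (15), $\ell_s(y(s))=\ell_s(y(b))=\arctan W_s^1$. Equality of the marginals at time $s$ and the constancy just proved give
$$\arctan\bar w(s)=\ell_s(\bar y(s))=\ell_s(\bar y(b))\qquad\text{almost surely}.$$
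Now $\bar y(b)$ has the law of $y(b)$. It follows that the values of $\bar w$ at the dyadic times in $(a,b]$ have the joint law of Brownian motion. This contradicts finite variation.

### B.2 A noise modulus with divergent integral

Let $\omega=\omega_G$ and suppose that $\int_0^1\omega(r)^2r^{-2}\,dr=\infty$.

**Choice of scales.** For $j\ge0$, put $b_j=\min(1,2^j\omega(2^{-j})^2)$. Then $\sum_jb_j=\infty$, and concavity gives $b_{j+1}/b_j\in[\frac12,2]$.

Call $j$ *good* if $b_j\ge2^{-|i-j|/2}b_i$ for all $i$. We claim that
$$\sum_{j\text{ good}}b_j=\infty,\qquad\sum_{j\text{ good}}2^{-|j-n|}b_j\le8b_n\quad\text{for all }n.\tag{16}$$

Given $n$, let $j$ maximize $2^{-|j-n|/2}b_j$. The triangle inequality shows that $j$ is good, and $b_n\le2^{-|j-n|/2}b_j$. Summing over $n$ proves the first assertion.

For the second, let $j_0$ be the first good index with $j_0\ge n$. For $j\ge j_0$,
$$b_j\le2^{(j-j_0)/2}b_{j_0}\le2^{(j-j_0)/2}\,2^{j_0-n}\,b_n.$$
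So the good indices $j\ge n$ contribute at most $4b_n$. The same argument applies to those below $n$.

**The equation.** Let $\mathcal H=\ell^2$, $B=0$ and $X_0=0$, with scalar noise. Let $T_I$ be the tent function of height one supported on $I$. For $|I|=2^{-j}$, set
$$G(t)_I=c\,(2^{-j}b_j)^{1/2}\,T_I(t)$$
if $j$ is good, and $G(t)_I=0$ otherwise.

For $2^{-n-1}<|t-s|\le2^{-n}$, at most two intervals of each length contribute to $G(t)-G(s)$. By (16),
$$\|G(t)-G(s)\|^2\le8c^2\sum_{j\text{ good}}2^{-j}b_j\min(1,4^{j-n})\le64\,c^2\,2^{-n}b_n\le256\,c^2\,\omega(|t-s|)^2.$$
With $c=1/16$, the noise has modulus $\omega$.

**No process of finite variation.** Suppose that $Y$ has finite variation and the marginals of $X$ on an interval $K$, which we may take to be dyadic. Let $I\subset K$ have length $2^{-j}$ with $j$ good.

The $I$th coordinate of $X$ is zero at time $\min I$. At time $\max I$ it is centered Gaussian with variance $c^24^{-j}b_j/3$. Hence the increment of $Y^I$ over $I$ is
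$$d_I=c\,2^{-j}\sqrt{b_j/3}\;\gamma_I,$$
where each $\gamma_I$ is standard normal. Their joint law is not needed.

By (16), there are $p_j\ge0$, supported on the good indices with $2^{-j}\le|K|$, such that $\sum p_j^2\le1$ and $\sum p_j\sqrt{b_j}=\infty$. Split each $d_I$ with $j\le n$ into increments over intervals of length $2^{-n}$. On each of these small intervals, different values of $j$ involve different coordinates. The Cauchy–Schwarz inequality therefore gives
$$\sum_{j\le n}p_j\sum_{I\subset K,\;|I|=2^{-j}}|d_I|\le\operatorname{Var}_K(Y),$$
where the right side is the total variation of $Y$ on $K$.

Put $U_j=\sum_{I\subset K,\,|I|=2^{-j}}2^{-j}\min(|\gamma_I|,1)$. We have shown that $\sum_jp_j\sqrt{b_j}\,U_j<\infty$ almost surely. Hence
$$\frac{\sum_{j\le n}p_j\sqrt{b_j}\,U_j}{\sum_{j\le n}p_j\sqrt{b_j}}\longrightarrow0\qquad\text{almost surely}.$$
These ratios lie in $[0,1]$, and each has mean $|K|\,\mathbb E\min(|\gamma_I|,1)>0$. This contradicts dominated convergence. Part 1 of the theorem is proved.

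### B.3 Injective noise covariance

In both examples the curve $(\mu_t)$ has infinite $W_2$-length. Otherwise, we could parametrize it by arclength and apply (F2) and (F1). Returning to the original time would give a continuous process of finite variation with marginals $\mu_t$.

For each $n\ge1$, take the relevant example with drift modulus $2^{-n}\omega_B$. Add an independent noise $\eta\,G'\,dW'$, where $G'G'^*$ is injective and $\|G'\|_{\rm HS}=1$. The system remains triangular. Its unique solution converges to the original one as $\eta\to0$, by uniform continuity of the drift.

Length is lower semicontinuous under narrow convergence of the marginals. So for some $\eta=\eta_n\in(0,1]$, the marginal curve has length at least $4^n$.

Multiply this solution by $2^{-n}$. Its drift becomes $2^{-n}B(t,2^nx)$, which by concavity still has modulus $2^{-n}\omega_B$. Now take the direct sum over $n$ of these equations, with independent noises.

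The sum has a bounded drift, moduli $\omega_B$ and $\omega_G$, injective noise covariance, and a unique strong solution. Projection onto the $n$th summand shows that its marginal curve has length at least $2^n$ for every $n$. By Minkowski's inequality, every PF-ODE for this curve has $\int_0^1\|v(t,\cdot)\|_{L^2(\mu_t)}\,dt=\infty$. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

It suffices to find vectors $\phi_n$ such that
$$\langle\phi_n,g\rangle=1,\qquad\mathbb E\langle\phi_n,X_t\rangle^2\to0.\tag{17}$$
Indeed, a logarithmic derivative $\rho$ along $g$ would satisfy
$$\mathbb E\cos\langle\phi_n,X_t\rangle=-\mathbb E\big[\rho(X_t)\sin\langle\phi_n,X_t\rangle\big].$$
The left side tends to one and the right side tends to zero.

For every $k_0$, evaluation at $s=0$ is unbounded in the $L^2(0,T)$ norm on the span of $\{e^{-\lambda_ks}:k\ge k_0\}$. Otherwise, some $h\in L^2(0,T)$ would satisf $\int_0^Th(s)e^{-\lambda s}\,ds=1$ for every $\lambda=\lambda_k$ with $k\ge k_0$. This entire function of $\lambda$ would then be identically one, although it tends to zero as $\lambda\to+\infty$.

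We can therefore choose $\phi_n$ with disjoint finite supports such that
$$\langle\phi_n,g\rangle=1,\qquad\int_0^T\langle e^{sB}\phi_n,g\rangle^2\,ds\le\frac1n.$$
Choose summable $q_k>0$ with $T\sum_kq_k\phi_{n,k}^2\le1/n$ for each $n$, and set $Q=g\otimes g+\operatorname{diag}(q_k)$.

This covariance is injective and trace class. Since $Q\ge g\otimes g$, we have $g\in Q^{1/2}\mathcal H$. Finally,
$$\mathbb E\langle\phi_n,X_t\rangle^2=\int_0^t\langle Qe^{sB}\phi_n,e^{sB}\phi_n\rangle\,ds\le\frac2n,$$
which is (17). ∎

For the heat equation in Section 4.2, take eigenfunctions $\phi_n$ with eigenvalues $-\lambda_n\to-\infty$, normalized by $\langle\phi_n,g\rangle=1$. Then $\mathbb E\langle\phi_n,X_t\rangle^2\le1/(2\lambda_n)$, so (17) holds again.

### C.2 Proof of Theorem 4.2

Write $\|\cdot\|_k$ for the $H^k$ norm. Let $X^n$ be the Fourier–Galerkin approximations, with drift $B_n=\Pi_nB$ and noise $\Pi_nG$. They converge in law to $X$ at each time (Kuksin and Shirikyan, 2012, Chapter 2; Liu and Röckner, 2015, Chapters 4–5). All constants below are independent of $n$.

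**Moments.** For the reaction–diffusion drift, the one-sided bound on $DR$ gives
$$\langle B(x),x\rangle_{H^1}\le-c\|x\|_2^2+C(1+\|x\|_1^2).$$
For Navier–Stokes, $\langle B(x),x\rangle=-\nu\|\nabla x\|^2$. Sobolev interpolation gives $|\langle\mathcal Kx\cdot\nabla x,\Delta x\rangle|\le C\|x\|^{5/4}\|x\|_2^{7/4}$, and hence
$$\langle B(x),x\rangle_{H^1}\le-c\|x\|_2^2+C\|x\|^{10}.$$
Itô's formula and the Burkholder–Davis–Gundy inequality yield the standard bounds
$$\mathbb E\sup_{t\le T}\|X_t^n\|_1^p+\mathbb E\int_0^T\|X_t^n\|_2^2\,dt\le C_p\qquad(p<\infty).$$
For Navier–Stokes, the exponential martingale in the equation for $\|X_t^n\|^2$ also gives $\mathbb E\exp\big(\eta\int_0^T\|X_t^n\|_1^2\,dt\big)\le C$ for some $\eta>0$.

**The linearized flow.** We have $\langle DB(x)g,g\rangle\le C\|g\|^2$ for reaction–diffusion. For Navier–Stokes, Ladyzhenskaya's and Young's inequalities give $\langle DB(x)g,g\rangle\le C\|x\|_1^{4/3}\|g\|^2$. In both cases, every moment of $\sup_{s\le t\le T}\|J^n_{s,t}\|$ is therefore bounded.

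Sobolev embedding gives, for both drifts,
$$\|B(x)\|\le C\big(1+\|x\|_2+\|x\|_1^3\big),\qquad\|DB(x)g\|\le C\big(1+\|x\|_1^2\big)\|g\|_2.$$
Since
$$J^n_{s,t}g-g=\int_s^tJ^n_{q,t}\,DB_n(X_q^n)\,g\,dq,$$
condition (8) holds with the $H^2$ norm on $\mathcal V$ and with $\Lambda$ bounded in $L^4$.

The Galerkin equation is also globally solvable for every continuous forcing path $N$. This follows from $\langle B_n(y+N)-B_n(N),y\rangle\le C(N)\|y\|^2$. All hypotheses of Lemma A.1 therefore hold with $\tau=t$.

**Passage to the limit.** Let $\mu_t^n=\mathrm{Law}(X_t^n)$ and $k_n(t)=\|B_n(X_t^n)\|_{L^2(\mathbb P)}$. Lemma A.1 gives $\|\zeta_t^n\|_{L^2}\le C\mathcal N_t(t)$. By (2), (10) and (F1),
$$W_2(\mu_s^n,\mu_t^n)\le\int_s^t\big(k_n(r)+C\,\mathcal N_r(r)\big)\,dr.$$
The functions $k_n$ are bounded in $L^2(0,T)$, so a subsequence converges weakly to some $k$. By lower semicontinuity of $W_2$, the same inequality holds for $(\mu_t)$ with $k$ in place of $k_n$. Facts (F2) and (F1) complete the proof. ∎
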